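# Testability with Partially Ordered Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which languages can be recognized from the bounded subfactors of a string when symbols are represented as sets of features. Subfactors report that a feature is present but never that it is absent, so the classical characterizations of testable languages no longer apply. We show that one condition accounts for the whole difference: removing features from the input must never drive the minimal automaton out of a strongly connected component. The same condition works for successor, for precedence, for both together, and for threshold counting, and it gives polynomial-time decision procedures. If an $n$-state language is testable with successor, subfactors of size $O(n^2)$ suffice, whatever the feature system. With precedence, size $n-1$ suffices. Both bounds have the optimal order of growth.

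## 1 Introduction

Several central classes of regular languages consist of the sets whose membership depends only on which small structures occur in a string. Effective characterizations are known for the locally testable languages (Brzozowski and Simon, 1973; McNaughton, 1974), the piecewise testable languages (Simon, 1975), the languages of dot-depth one (Knast, 1983) and the locally threshold testable languages (Thérien and Weiss, 1985). All of them treat symbols as mutually exclusive. Chandlee et al. (2019) instead let symbols share features, order the resulting structures by a subfactor relation, and learn grammars of forbidden subfactors. In their model of capitalization, `A` is `a` with one more feature, so every subfactor of `a` is also a subfactor of `A`.

This paper asks how much such a representation hides. **For which languages is there a $k$ such that the $k$-subfactors of a string determine whether it belongs to the language?** The answer limits every grammar that sees strings only through their subfactors, whether it forbids them, requires them, or combines them in some other way. We show that a language has this property exactly when it has it in the conventional model and its minimal automaton is *hereditary*. We also bound $k$, extending to all feature systems the conventional bounds of Kim and McNaughton (1994), up to a constant factor, and of Klíma and Polák (2013).

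A transfer of this kind cannot be taken for granted. Kuperberg (2021) showed that a first-order language closed under adding features need not be definable in first-order logic with only positive tests on features, and that such definability is undecidable. For precedence alone, decidability falls within the general theory of testability over well-quasi-orders (Goubault-Larrecq and Schmitz, 2016; Zetzsche, 2018). That theory does not cover successor, since the substring order has infinite antichains. To our knowledge the successor case was not previously known to be decidable.

Section 2 fixes notation and Section 3 defines the language classes. Section 4 introduces hereditary automata and gives examples. Section 5 states the main theorem, Sections 6–8 prove it, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Elements of Automata Theory

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. For $0\le i\le j\le|w|$, we write $w(i,j)$ for $w_{i+1}\cdots w_j$.

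Throughout, $L\subseteq\Sigma^*$ is regular, and its *automaton* is its minimal complete deterministic automaton, which has $n$ states. Reading $w$ from state $q$ leads to $q\cdot w$. State $p$ *reaches* $q$ if $p\cdot w=q$ for some $w$. The *component* $[q]$ consists of the states which reach $q$ and are reached by $q$. A string $w$ is *read in* a component $C$ if $q\cdot w\in C$ for some $q\in C$. The whole path then stays in $C$. A *loop* at $q$ is a nonempty string $w$ with $q\cdot w=q$.

Every map on $n$ points has an idempotent $n!$-th power. Hence, for nonempty $w$, the string $w^{n!}$ is a loop at $q\cdot w^{n!}$.

### 2.2 Word Models with Features

A *feature system* assigns distinct nonempty sets of features to the symbols of $\Sigma$. The model of a string has its positions as domain, one unary relation per feature, and the successor relation $\lhd$, the precedence relation $<$, or both. When $\lhd$ is present we model $\rtimes w\ltimes$, as is customary. Each boundary symbol has a single feature of its own.

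Write $\sigma\le\tau$ if every feature of $\sigma$ is a feature of $\tau$. Every partial order on $\Sigma$ arises in this way. For strings, $x\le y$ means that $|x|=|y|$ and $x_i\le y_i$ for all $i$. In the *conventional* model, and in any system of fully specified $\pm$ features, $\le$ is equality.

Following Chandlee et al. (2019), $\mathtt{Subfact}_k(w)$ is the set of connected structures with at most $k$ elements which map homomorphically into the model of $w$.

## 3 Subfactors, Tests, and Language Classes

**Definition 1 (Occurrences).** A *pattern* is a sequence $(x^1,\dots,x^j)$ of nonempty strings, and its size is their total length. It *occurs* in $w$ if $w=z^0y^1z^1\cdots y^jz^j$ with $x^i\le y^i$ for every $i$. A single string is regarded as a pattern with $j=1$.

**Definition 2 (Testability).** We consider four kinds of equivalence $u\approx_k v$.

- *Local:* the same strings of length at most $k$ occur in $\rtimes u\ltimes$ and $\rtimes v\ltimes$.
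- *Threshold:* each string of length at most $k$ occurs equally often in $\rtimes u\ltimes$ and $\rtimes v\ltimes$, or at least $k$ times in both.
- *Piecewise:* the same sequences of at most $k$ single symbols occur in $u$ and $v$.
- *Piecewise local:* the same patterns of size at most $k$ occur in $\rtimes u\ltimes$ and $\rtimes v\ltimes$.

For each kind, $L$ is *$k$-testable* if it is a union of $\approx_k$-classes, and *testable* if it is $k$-testable for some $k$. Replacing $\le$ by equality gives the congruence $\equiv_k$ and the *conventionally testable* languages.

The conventional classes are the four named in the introduction. The piecewise local one is dot-depth one (see also Rogers and Lambert, 2019), and it contains the other three. Since $\equiv_k$ refines $\approx_k$, testable languages are conventionally testable. In particular, nothing is lost by assuming $L$ regular.

**Proposition 1 (Tests compare subfactors).** *In the models with $\lhd$, with $<$, and with both, $\mathtt{Subfact}_k(u)=\mathtt{Subfact}_k(v)$ iff $u\approx_k v$ in the local, piecewise, and piecewise local sense respectively.*

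*Proof.* The image of a $k$-subfactor of $u$ is a set of at most $k$ positions. The restriction of the model to this set is connected, so it is itself a $k$-subfactor. Thus $\mathtt{Subfact}_k(u)\subseteq\mathtt{Subfact}_k(v)$ iff every such restriction maps into the model of $v$. In the three models these restrictions are substrings, subsequences, and sequences of substrings, and their homomorphisms are exactly their occurrences. ∎

The next facts are classical. Conditions like (a) and (b) underlie the algorithm of Kim et al. (1991).

**Proposition 2.** *Let $L$ be conventionally testable, and let states $p$ and $q$ have a common loop.*

*(a) If $[p]=[q]$, then $p=q$.*

*(b) In the local case, if $p$ reaches $q$, then for every $z$, the state $p\cdot z$ reaches $q$ iff $q\cdot z\in[q]$.*

*Proof.* Let $E$ be a long power of the common loop which acts idempotently on states.

(a) Let $p\cdot s=q$ and $q\cdot t=p$. If $S$ is the syntactic semigroup of a language of dot-depth one and $e\in S$ is idempotent, then $eSe$ is $\mathcal J$-trivial (Knast, 1983). So for $a=EsE$, $b=EtE$ and large $m$, the strings $(ab)^m$ and $(ab)^ma$ act alike. They send $p$ to $p$ and to $q$ respectively.

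(b) Let $p\cdot s=q$. For every $t$, the strings $EtEtE$ and $EtE$ are locally equivalent, as are $EsEtE$ and $EtEsE$. If $p\cdot t=q$ for an extension $t$ of $z$, the first pair gives $q\cdot tE=q$. If $q\cdot t=q$ for an extension $t$ of $z$, the second gives $p\cdot tEsE=q$. ∎

## 4 Hereditary Automata

**Definition 3 (Heredity).** The automaton is *hereditary* if $q\cdot y\in[q]$ and $x\le y$ imply $q\cdot x\in[q]$. For symbols, write $\sigma\preceq_L\tau$ if $q\cdot\tau z\in[q]$ implies $q\cdot\sigma z\in[q]$ for all $q$ and $z$.

The relation $\preceq_L$ is a preorder, and it does not depend on the feature system.

**Proposition 3.** *The automaton is hereditary iff $\sigma\le\tau$ always implies $\sigma\preceq_L\tau$. The relation $\preceq_L$ is computable from the automaton in polynomial time.*

*Proof.* One direction is immediate. For the other, change $y$ into $x$ one symbol at a time. Each change keeps the path inside $[q]$.

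Finally, $\sigma\not\preceq_L\tau$ iff, for some $q$, the pair $(q\cdot\tau,\,q\cdot\sigma)$ reaches a pair $(p,p')$ with $p\in[q]$ and $p'\notin[q]$. This is reachability in the product of the automaton with itself. ∎

**Proposition 4 (Heredity is necessary).** *If $L$ is testable in any of the four senses, its automaton is hereditary.*

*Proof.* Let $L$ be $k$-testable with $k\ge1$, let $x\le y$ be nonempty, and put $m=2k$. We claim that for all $\alpha,\beta$, the strings
$$w=\alpha\,y^m\,y\,y^m\beta\qquad\text{and}\qquad w'=\alpha\,y^m\,x\,y^m\beta$$
satisfy $w\approx_k w'$. Since $w'\le w$, every occurrence in $w'$ is an occurrence in $w$.

Consider first a string of length at most $k$. If none of its occurrences in $w$ meets the middle copy of $y$, it has the same occurrences in $w'$. Otherwise it occurs in $y^{k+1}$, and hence at least $k$ times in $y^m$. This settles the local and threshold cases.

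In the other two cases, an occurrence in $w$ uses at most $k$ copies of $y$. Delete all unused copies but one, leaving $i$ copies to its left and $j$ to its right. Then replace that copy by $y^{m-i}xy^{m-j}$. The result is $w'$, and the occurrence survives.

Now suppose $q\cdot y\in[q]$. After appending the same string to $x$ and $y$, we may assume $q\cdot y=q$. Let $\alpha$ lead from the initial state to $q$. The claim and minimality give $q\cdot xy^m=q$, so the path of $x$ from $q$ stays in $[q]$. ∎

### 4.1 Example: Stress and Harmony

Let $0$ and $1$ be unstressed and stressed syllables, with $0<1$. The language $0^*10^*$ requires exactly one stress. No grammar of forbidden subfactors defines it, because it is not closed under removing features. Its automaton is nevertheless hereditary, since outside the sink only $0$ is read within a component. Indeed the language is piecewise $2$-testable.

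By contrast, consider the ban on two adjacent unstressed syllables. From the initial state, $11$ stays in the component and $00$ leaves it. So no Boolean combination of subfactors of any size expresses this ban. The same holds for sibilant harmony if ʃ is s with an extra feature: after one ʃ, another ʃ is a loop, while s leads to the sink.

### 4.2 Example: Text Capitalization

Features can increase the size of the subfactors that are needed. Take letters $a_1,\dots,a_{2k-1}$ with capitals $A_i>a_i$, and let $L$ contain only the string
$$a_1\cdots a_{2k-1}A_1\cdots A_{2k-1}.$$
Conventionally, $L$ is locally $2$-testable. Being finite, it is also locally testable with features. But it is not locally $k$-testable. If we capitalize $a_k$, every new substring of length at most $k$ already occurs in the second half. Thus the size needed with features is not bounded by any function of the conventional size alone.

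## 5 The Testability Problem

**Definition 4 (The Testability Problem).** Fix one of the four kinds of test. Given a feature system and a deterministic automaton for $L$, decide whether $L$ is testable.

**Theorem 1.** *For every feature system and each of the four kinds of test, $L$ is testable iff it is conventionally testable and its automaton is hereditary. Moreover:*

1. *a locally testable language is locally $(16n^2+17)$-testable;*
2. *a piecewise testable language is piecewise $(n-1)$-testable.*

Necessity was shown above. Sufficiency and the bounds are Propositions 8, 9, 11 and 13 below.

Neither bound depends on the number of symbols or features. Quadratic size is sometimes needed even in the conventional successor model (Trahtman, 1998). The unary language $a^{n-1}a^*$ attains the second bound.

**Corollary 1.** *All four Testability Problems are solvable in polynomial time. A conventionally testable $L$ is testable under exactly those feature systems whose order is contained in $\preceq_L$.*

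*Proof.* Minimize the automaton and apply Theorem 1 and Proposition 3. Conventional testability is decidable in polynomial time in the local case (Kim et al., 1991), the threshold case (Trahtman, 2001), and the other two cases (Stern, 1985). ∎

So whether a feature system can express a language may be checked one pair of symbols at a time. There is also a consequence for learning. For fixed $k$, a learner which stores the set $\mathtt{Subfact}_k(w)$ for each example $w$, and accepts the strings whose set it has stored, identifies every $k$-testable language in the limit from positive data (Heinz, 2010). Theorem 1 says which targets such learners can attain and, for successor and for precedence, which $k$ suffices.

## 6 The Successor Model

In this section $L$ is conventionally locally testable and its automaton is hereditary. Put $N=n^2+1$ and $K=8N$.

We will show that two equivalent strings can either be cut at a common place, or are spanned by pairs of similar substrings. In the second case, heredity lets one component read almost all of both strings.

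### 6.1 Absorption

Write $p\Rightarrow q$ if $p$ reaches $q$ and some state of $[p]$ has a common loop with some state of $[q]$.

**Proposition 5.**

*(a) If $p$ reaches $q$, and they have loops $y$ and $y'$ with a common lower bound, then $p\Rightarrow q$.*

*(b) If $p\Rightarrow q$, there is $\hat p\in[q]$ such that, for all $z$, the state $p\cdot z$ reaches $q$ iff $\hat p\cdot z\in[q]$.*

*(c) If $p\Rightarrow q$ and $p'\Rightarrow q'$, where $p'$ reaches $q$ and $q$ reaches $q'$, then $p\Rightarrow q'$.*

*(d) Let $|z|\ge N$. If $q\cdot z(0,N)\in[q]$ and every substring of $z$ of length $N$ is read in $[q]$, then $q\cdot z\in[q]$.*

*Proof.* (a) Let $x\le y,y'$. By heredity, $p\cdot x^{n!}\in[p]$ and $q\cdot x^{n!}\in[q]$. Both states have the loop $x^{n!}$.

(b) Let $p_0\in[p]$ and $q_0\in[q]$ have a common loop, and let $p=p_0\cdot s$. Put $\hat p=q_0\cdot s$ and apply Proposition 2(b) to $p_0$, $q_0$ and $sz$. Taking $z=\lambda$ shows that $\hat p\in[q]$.

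(c) Let $e$ be a common loop of a state in $[p]$ and a state $p'\cdot s\in[q]$. Then $p'\cdot se^{n!}$ reaches $q'$. By (b), the state $\hat p'\cdot se^{n!}$ lies in $[q']$, and it has the loop $e^{n!}$.

(d) Two paths inside $[q]$ with the same label of length $n^2$ repeat a pair of states. By Proposition 2(a) they end in the same state. Suppose the path of $z$ from $q$ stays in $[q]$ for $i\ge N$ steps, where $i<|z|$. Compare its last $n^2$ steps with a path inside $[q]$ labeled $z(i+1-N,\,i+1)$. The two paths have merged before the final symbol, so step $i+1$ also stays in $[q]$. ∎

### 6.2 Links and Cuts

Write $u\langle i,r\rangle$ for $u(i-r,i+r)$. The *centers* of $u$ are the integers $i$ with $K\le i\le|u|-K$. A center is *interior* if both inequalities are strict. A center $j$ of $v$ *dominates* a center $i$ of $u$ if $u\langle i,K\rangle\le v\langle j,K\rangle$.

Strings $u$ and $v$ of length at least $2K$ are *matched* if they have the same prefix of length $2K$, the same suffix of length $2K$, and every center of either is dominated by a center of the other.

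A *link* in $u$ is a pair $(i,j)$ with $j-i\ge N$ such that $u\langle i,6N\rangle$ and $u\langle j,6N\rangle$ are defined and have a common lower bound. It *covers* the integers from $i$ to $j$ inclusive. We will use the following observation.

> $(*)$ If $i\ne j$ and $u\langle i,7N\rangle\le u\langle j,7N\rangle$, then some link covers both $i$ and $j$.

To see this, put $d=j-i$ and let $m\ge1$ be least with $m|d|\ge N$. Since $(m-1)|d|<N$,
$$u\langle i,6N\rangle\le u\langle i+d,6N\rangle\le\dots\le u\langle i+md,6N\rangle .$$
So $i$ and $i+md$, taken in increasing order, form the link.

**Proposition 6 (Uncovered centers are cuts).** *Let $u$ and $v$ be matched, and let $c$ be a center of $u$ which no link covers. Then $v$ has a center $c'$ with $v\langle c',K\rangle=u\langle c,K\rangle$. For every such $c'$:*

*(a) a center of $v$ to the right of $c'$ is dominated in $u$ only by centers to the right of $c$;*

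*(b) a center of $u$ to the right of $c$ is dominated in $v$ only by centers to the right of $c'$.*

*The same holds with "left" in place of "right".*

*Proof.* Choose $c'$ in $v$ dominating $c$, and $c''$ in $u$ dominating $c'$. By $(*)$, $c''=c$, which gives the equality.

(a) Suppose not. Let $j>c'$ be the least center of $v$ dominated by a center $i\le c$ of $u$, and put $t=j-c'$. If $t\le N$, then
$$u\langle c,7N\rangle=v\langle j-t,7N\rangle\le u\langle i-t,7N\rangle .$$
As $i-t<c$, observation $(*)$ gives a link covering $c$.

If $t>N$, then $j-N$ is a center to the right of $c'$. By minimality it is dominated by some $i'>c$. Now $v\langle j-N,6N\rangle$ lies below both $u\langle i-N,6N\rangle$ and $u\langle i',6N\rangle$. So $(i-N,i')$ is a link covering $c$.

Both cases contradict the choice of $c$. The left version is symmetric.

(b) Suppose $i>c$ is dominated by $j\le c'$. Then $j$ is dominated by some $i'\le c$, by the left version of (a) if $j<c'$ and by the equality if $j=c'$. Applying $(*)$ to $i$ and $i'$ covers $c$, a contradiction. The left version is again symmetric. ∎

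Call $u$ *linked* if at least one of its centers is covered and all its interior centers are covered.

**Proposition 7 (Linked strings are absorbed).** *Let $u$ be linked, let $p$ be a state, and put $p_i=p\cdot u(0,i)$. There is $a\le K$ such that $p_a\Rightarrow p_{|u|-d}$ for all but at most $n^2$ integers $d$ with $2N<d\le5N$.*

*Proof.* Call an interval $[a,b]$ *absorbing* if $p_a\Rightarrow p_b$. By Proposition 5(c), the union of two intersecting absorbing intervals is absorbing.

Fix a link $(i,j)$. Call an offset $t\in[-6N,6N]$ *good* if the pair $(p_{i+t},p_{j+t})$ also appears at another offset in this range. At most $n^2$ offsets are not good. If $t$ is good, the two states have loops with a common lower bound, so $[i+t,j+t]$ is absorbing by Proposition 5(a). Consecutive good offsets differ by at most $N\le j-i$, so their intervals intersect. Hence $[i+t,j+t']$ is absorbing for all good $t\le t'$.

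For each covered center choose a link $(i,j)$ covering it, and good offsets $t\in[-N,-1]$ and $t'\in[1,N]$. The covered centers are consecutive integers, so the intervals $[i+t,j+t']$ have an absorbing union $[a,b]$. The first covered center is at most $K+1$, so $a\le K$. Every link has $j\le|u|-6N$, so $b\le|u|-5N$.

Now take the link $(i,j)$ and offset $t$ chosen for the last covered center. Here $j\ge|u|-8N-1$. For $2N<d\le5N$, the offset $|u|-d-j$ therefore lies in $[N,6N]$. Whenever it is good, $[i+t,\,|u|-d]$ is absorbing. So is its union with $[a,b]$, which is $[a,\,|u|-d]$. ∎

### 6.3 The Quadratic Bound

**Proposition 8.** *If $u$ and $v$ are matched, then $p\cdot u=p\cdot v$ for every state $p$. Consequently $L$ is locally $(2K+1)$-testable, where $2K+1=16n^2+17$.*

*Proof.* Strings with $u\approx_{2K+1}v$ are equal or matched, because each boundary symbol is comparable only with itself. So the first claim implies the second. We prove the first by induction on $|u|+|v|$.

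*Case 1: one of the strings, say $u$, has an uncovered interior center.* Proposition 6 gives $u=u'wu''$ and $v=v'wv''$, where $|w|=2K$ and $u',u''$ are nonempty, such that $(u'w,v'w)$ and $(wu'',wv'')$ are matched pairs. By induction,
$$p\cdot u'wu''=p\cdot v'wu''=p\cdot v'wv''.$$

*Case 2: one of the strings, say $u$, has no interior center and no covered center.* Apply Proposition 6 to the first centers of the two strings, and to their last centers. It follows that $v$ has no interior center, and that $v$ has a second center iff $u$ does. So $|u|=|v|\le2K+1$, and the common prefix and suffix force $u=v$.

*Case 3: both strings are linked.* Put $p_i=p\cdot u(0,i)$ and $q_i=p\cdot v(0,i)$. Of the $3N$ values of $d$ in Proposition 7, at least $N$ work for both strings. Fix such a $d$, let $a$ be the index given for $u$, and put
$$C=[p_{|u|-d}],\qquad x=u(a,|u|-d),\qquad z=v(a,|v|-d).$$
Let $\hat p\in C$ be given by Proposition 5(b) for $p_a\Rightarrow p_{|u|-d}$. Then $\hat p\cdot x\in C$, so every substring of $x$ is read in $C$.

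Consider a substring $v(s,s+N)$ of $z$. If $s\le K$ or $s\ge|v|-K$, it lies in the common prefix or suffix and is also a substring of $x$. Otherwise $s$ is dominated by a center $i$ of $u$. Then $v(s,s+N)\le u(i,i+N)$, and the latter is a substring of $x$. By heredity, $v(s,s+N)$ is read in $C$ in every case.

Since $z$ and $x$ begin with the same $N$ symbols, Proposition 5(d) gives $\hat p\cdot z\in C$. Thus $p_a\cdot z$ reaches $p_{|u|-d}$. But $p_a=q_a$, so $q_{|v|-d}$ reaches $p_{|u|-d}$. By symmetry, these two states lie in the same component.

This holds for at least $n^2+1$ values of $d$, so two of the values give the same pair of states. The part of the common suffix between them is a loop at both states. By Proposition 2(a) the states are equal, and reading the rest of the suffix gives $p\cdot u=p\cdot v$. ∎

## 7 The Precedence Model

Here $\approx_k$ is the piecewise equivalence, which is a congruence. The argument adapts the proof of Simon's theorem by Klíma and Polák (2013). The *depth* of a state is the largest number of changes of state along a path starting from it.

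**Proposition 9.** *Let $L$ be conventionally piecewise testable with a hereditary automaton. If $q$ has depth at most $k$ and $u\approx_k v$, then $q\cdot u=q\cdot v$. In particular, $L$ is piecewise $(n-1)$-testable.*

*Proof.* Since $(st)^m\equiv_m(st)^ms$ for all $s,t,m$, every component is a single state. So all depths are below $n$. We use induction on $k$, the case $k=0$ being trivial.

By heredity, the set $H=\{\sigma: q\cdot\sigma=q\}$ is downward closed. So $u\in H^*$ iff $v\in H^*$, and in that case we are done. Otherwise write $u=u'\sigma u''$ and $v=v'\tau v''$, with $u',v'\in H^*$ and $\sigma,\tau\notin H$. No symbol of $u'$ or $v'$ lies above $\sigma$ or $\tau$.

If a sequence $z$ of fewer than $k$ symbols occurs in $u''$, then $\sigma z$ occurs in $u$, hence in $v$, and so $z$ occurs in $v''$. By symmetry, $u''\approx_{k-1}v''$. If $\sigma=\tau$, the induction hypothesis finishes the proof.

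Otherwise we may assume $\tau\not\le\sigma$. For $z$ as above, $\tau z$ occurs in $v$, hence in $u$, and therefore in $u''$. Thus $\tau u''\approx_{k-1}u''$. If $\sigma\le\tau$, this implies $\sigma u''\approx_{k-1}u''$. If not, the symmetric argument gives the same conclusion. Hence $wu''\approx_{k-1}u''\approx_{k-1}v''$ for all $w\in\{\sigma,\tau\}^*$.

Take $w=(\sigma\tau)^m$ with $m$ large. Then $\sigma w\equiv_m\tau w$, so $q\cdot\sigma w=q\cdot\tau w$. Applying the induction hypothesis at $q\cdot\sigma$ and $q\cdot\tau$ gives
$$q\cdot u=q\cdot\sigma wu''=q\cdot\tau wu''=q\cdot v.\qquad∎$$

## 8 Counting and Combined Models

In this section $L$ is conventionally $k$-testable in the threshold or the piecewise local sense, with $k\ge1$, and its automaton is hereditary. We will lengthen equivalent strings until they are conventionally equivalent, without changing the states they lead to. Inserting loops for this purpose is familiar from work on separation (Place et al., 2014). The difference here is that the inserted loops lose features.

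Let $\hat w$ be the sequence of successive length-$k$ substrings, or *windows*, of $\rtimes^kw\ltimes^k$. It is a string over the finite poset $\Gamma$ of all windows. For $B\subseteq\Gamma$, let ${\downarrow}B$ be its downward closure. A window containing a boundary symbol appears at most once in $\hat w$. Every other entry of $\hat w$ *carries* the state which the run on $w$ reaches after the entry's last symbol.

**Proposition 10 (Insertion).** *Suppose two entries of $\hat w$ are the same window and carry the same state $q$. Let $B$ be the set of entries from the first to the second. Then a loop at $q$ can be inserted into $w$ after the second entry, so that $\hat w$ changes only by the insertion of a string over ${\downarrow}B$ having every element of $({\downarrow}B)^k$ as a subsequence.*

*Proof.* Let $y$ be the loop read between the two entries, and put $Y=y^{k+1}$. The repeated window is a suffix of $Y$, and $B$ is the set of length-$k$ substrings of $Y$, or of any higher power of $y$.

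For $x\le Y$, heredity puts $q\cdot xY^{n!}$ in $[q]$. This state shares the loop $Y^{n!}$ with $q$, so it equals $q$ by Proposition 2(a). Let $z$ be the concatenation of the strings $xY^{n!}$ over all $x\le Y$, and insert $z^k$.

Since $z^k$ lies below a power of $y$, the new windows belong to ${\downarrow}B$. Each copy of $z$ contributes all of ${\downarrow}B$. Since $z$ ends in $Y$, later windows are unchanged. ∎

An insertion preserves both the current state and the current window, so several can be made at once.

### 8.1 Threshold Tests

**Proposition 11.** *In the threshold case, $L$ is testable.*

*Proof.* Let $g=|\Gamma|$ and $T_i=((n+2)g)^i$. Suppose $u\approx_m v$, where $m=\max(k,T_{g+1})$. For each $\gamma\in\Gamma$, the numbers of entries $\ge\gamma$ in $\hat u$ and $\hat v$ then agree up to threshold $m$.

Let $H_i$ be the set of $\gamma$ for which this number is at least $T_i$. The sets $H_0\supseteq\dots\supseteq H_{g+1}$ are downward closed and are the same for both strings. Two consecutive ones coincide, say $H=H_i=H_{i+1}$.

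For $\gamma\notin H$, the numbers of entries $\ge\gamma$ agree exactly. By induction downward from the maximal windows, each $\gamma\notin H$ appears equally often in $\hat u$ and $\hat v$.

In each string, fewer than $gT_i$ entries lie outside $H$. They cut it into at most $gT_i$ stretches over $H$. A maximal element $\gamma$ of $H$ appears more than $T_{i+1}-gT_i=(n+1)gT_i$ times. So it appears twice in one stretch carrying the same state, and Proposition 10 applies with $\gamma\in B\subseteq H$.

Make such an insertion in both strings for each maximal $\gamma$, obtaining $u^*$ and $v^*$. Every window in $H$ now appears at least $k$ times in both, and the other counts are unchanged. Hence $u^*\equiv_k v^*$. The insertions preserve membership in $L$, so $u\in L$ iff $v\in L$. ∎

### 8.2 Piecewise Local Tests

Order $\Gamma^*$ by $s\sqsubseteq t$ iff $s\le t'$ for some subsequence $t'$ of $t$. We use two known facts.

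- Every infinite sequence in $\Gamma^*$ has an infinite nondecreasing subsequence (Higman, 1952).
- Every *ideal*, meaning a nonempty, downward closed, directed set, is a finite product of *atoms*. An atom is either ${\downarrow}\{\gamma\}\cup\{\lambda\}$ with $\gamma\in\Gamma$, or $H^*$ with $H\subseteq\Gamma$ downward closed (Kabil and Pouzet, 1992).

The use of ideals in the next proof follows Goubault-Larrecq and Schmitz (2016). Call a string *$H$-rich* if it lies in $H^*$ and can be cut into $2n+1$ pieces, each containing every maximal element of $H$.

**Proposition 12.** *Suppose that $s_j,t_j\in\Gamma^*$ are piecewise $j$-equivalent for every $j\ge1$. Then for some $j$ there are factorizations $s_j=s^1\cdots s^h$ and $t_j=t^1\cdots t^h$ such that, for each $i$, either $s^i=t^i$ or both are $H_i$-rich for some nonempty downward closed $H_i$.*

*Proof.* Pass to a subsequence along which $s_j$ and $t_j$ are both nondecreasing. By the equivalences, the two sequences have the same downward closure $J$, which is an ideal. Write $J=J_1\cdots J_h$ as a product of atoms. Choose the product so that its multiset of atoms is minimal in the well-founded multiset order induced by strict inclusion.

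Factor each $s_j$ and $t_j$ according to this product, and pass to a subsequence along which all factors are nondecreasing. The $i$-th factors of the $s_j$ generate an ideal $J_i'\subseteq J_i$, and $J_1'\cdots J_h'=J$. If $J_i'\ne J_i$, then $J_i'$ is a product of atoms strictly contained in $J_i$. Substituting them for $J_i$ leaves the product equal to $J$ and contradicts minimality. So $J_i'=J_i$, and the same holds for the $t_j$.

If $J_i={\downarrow}\{\gamma\}\cup\{\lambda\}$, both $i$-th factors are therefore eventually $\gamma$. If $J_i=H^*$, both are eventually $H$-rich, or both are $\lambda$ when $H$ is empty. ∎

**Proposition 13.** *In the piecewise local case, $L$ is testable.*

*Proof.* Suppose not. For each $j$ choose $u_j\in L$ and $v_j\notin L$ with $u_j\approx_{jk}v_j$.

Any $j$ entries of $\hat u_j$ cover at most $jk$ positions of $\rtimes u_j\ltimes$. The maximal runs of these positions form a pattern. Its occurrence in $\rtimes v_j\ltimes$ gives $j$ entries of $\hat v_j$ which lie above the chosen ones, in the same order. By symmetry, $\hat u_j$ and $\hat v_j$ are piecewise $j$-equivalent. Let $u,v$ be the pair supplied by Proposition 12.

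In an $H$-rich factor, mark one fixed maximal element of $H$ in each of the $n+1$ odd-numbered pieces. Two marks carry the same state, and a whole piece lies between them. So Proposition 10 applies with ${\downarrow}B=H$. After the insertion, the subsequences of length at most $k$ of this factor are exactly $H^{\le k}$. Doing this in all rich factors gives $u^*\in L$ and $v^*\notin L$ whose window sequences have the same subsequences of length at most $k$.

Consider a conventional occurrence in $\rtimes u^*\ltimes$ of a pattern $(x^1,\dots,x^r)$ of size at most $k$. The windows ending at its positions also appear, in order, among the windows of $v^*$. The window for the last position of $x^i$ ends in $x^i$, and it comes at least $|x^i|$ places after the corresponding window for $x^{i-1}$. So the pattern occurs conventionally in $\rtimes v^*\ltimes$. By symmetry $u^*\equiv_k v^*$, a contradiction. ∎

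This completes the proof of Theorem 1.

## 9 Conclusion

This paper determined which languages are visible through the subfactors of a feature-based word model. For all four kinds of test, a conventionally testable language is lost exactly when some repeatable stretch of input, with features removed, causes an irreversible change of state. The condition is decidable in polynomial time, and a single preorder on symbols describes all the feature systems under which a given language survives. For successor and for precedence, the subfactors needed are of the same worst-case order of size as in the conventional models. The arguments of Section 8 give no comparable bounds for the other two kinds of test, and finding sharp ones remains open.
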